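\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\REG}{\mathrm{REG}}

\begin{document}

\title{Extendable MDL without Exchangeability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Harremo\"es' theorem that a prediction
system for an exponential family has asymptotically minimax
conditional regret if and only if it is based on Jeffreys prior,
which may be improper. The original argument represents a competing
system as a Bayesian mixture and then compares the two priors. We
replace both steps by one application of Kraft's inequality, to the
strings on which the competitor first comes close to catching up.
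The proof is self-contained and applies to all prediction systems,
so the exchangeability condition can be dropped.
\end{abstract}

\section{Introduction}

One of the attractions of the minimum description length (MDL)
principle is that it gives reasons for choosing a particular prior.
On a compact part of an exponential family the Jeffreys mixture
asymptotically attains the minimax regret
\cite{Grunwald,TB}. Harremo\"es \cite{H} went further by
requiring that a code for short strings extends to longer ones. His
main result \cite[Thm.~9 and Cor.~10, with Thm.~7]{H} singles out
Jeffreys prior among the predictors for which the sum of the past
observations is sufficient. The parameter space is not restricted,
and the prior only has to become proper after an initial string.

There are two things to prove. The first is that the regret of the
Jeffreys mixture has the same asymptotic value at every parameter.
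This is Laplace's method \cite{CB,Grunwald}. It is quoted in
\cite{H}, and we include a proof that covers improper priors.

The second is that every other predictor does worse on some infinite
sequence. The lower bounds for a fixed sample size in
\cite{Rissanen,TB} provide a bad string of each length, but these
strings need not extend one another. The proof in \cite{H} uses
Lauritzen's theory of extremal families \cite{Lauritzen}, reversed
martingales and a functional equation to write the competitor as a
mixture. The mixing measures of different initial strings are then
combined into one prior. Finally, a ratio of two mixtures is
identified in the limit with a Radon--Nikodym derivative of the
priors.

We shall see that none of these steps is needed. If a sequence is
drawn from the Jeffreys mixture itself, then its average converges,
and with positive probability the competitor falls behind and stays
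behind. The tools are old. The first-crossing argument is the one
behind Ville's inequality \cite{Ville}. Dawid \cite{Dawid} compared
an arbitrary forecaster with a Bayesian mixture by sampling from the
mixture, and concluded that the forecaster almost surely gains at
most a bounded amount. Barron \cite{Barron} gave related almost sure
bounds on code lengths. Our contribution is the observation that this
kind of comparison gives both the exact constant and the uniqueness
in \cite{H}, with no information about the structure of the
competitor.

Section~\ref{sec:prelim} sets up the notation.
Sections~\ref{sec:kraft} and~\ref{sec:improper} contain one lemma
each. Section~\ref{sec:jeffreys} states the theorem and compares it
with the wording in \cite{H}, and a brief discussion follows. The
proofs are in the appendix, whose Parts A--C form the complete proof
of the theorem.

\section{Preliminaries}\label{sec:prelim}

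\subsection{Definitions for exponential families}

Let $P_0$ be a probability measure on $\mathbb{R}^d$ that is not
concentrated on a hyperplane, and put
\[
A(\beta)=\ln\int\exp(\beta\cdot x)\dd P_0(x).
\]
We assume that the canonical parameter space $\{A<\infty\}$ has
non-empty interior $\Gamma$. A string $x^n=(x_1,\dots,x_n)$ with
average $\bar x_n$ has density
\[
p_\beta(x^n)=\exp\bigl(n(\beta\cdot\bar x_n-A(\beta))\bigr)
\]
under $P_\beta$. All densities are with respect to powers of $P_0$,
and the empty string has density 1. We write
$\hat p(x^n)=\sup_\beta p_\beta(x^n)$ and $\tau=2\pi$.

The function $A$ is convex, and it is smooth on $\Gamma$. There its
gradient is the mean $\mu_\beta$ of $P_\beta$, and its Hessian is the
positive definite Fisher information $I_\beta$ \cite{BN}. We call a
sequence \emph{regular} if $\bar x_n\to\mu_b$ for some $b\in\Gamma$.

\subsection{Posterior distributions}

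Jeffreys prior has density $w(\beta)=(\det I_\beta)^{1/2}$ on
$\Gamma$. Put
\begin{equation}\label{eq:W}
W(x^n)=\int_\Gamma p_\beta(x^n)w(\beta)\dd\beta,\quad
J(x^n)=\frac{W(x^n)}{\hat p(x^n)}.
\end{equation}
If $P^{\bar x_n}$ is the element of the family with mean $\bar x_n$,
then
$p_\beta(x^n)/\hat p(x^n)=\exp(-nD(P^{\bar x_n}\Vert P_\beta))$.
Thus $J(x^n)$ is the \emph{conditional Jeffreys integral}, written
$J\mid x^n$ in \cite{H}.

We fix an initial string $x^m$, $m\geq0$. Except in
Section~\ref{sec:infinite} we assume that $W(x^m)<\infty$, so that
the Jeffreys posterior $p_\beta(x^m)w(\beta)/W(x^m)$ is a probability
density.

\subsection{Prediction systems}

A \emph{prediction system} assigns, measurably, a distribution of the
next symbol to each string that has $x^m$ as a prefix. We identify
the system with the probability measure $Q$ that it generates on the
continuations $x_{m+1},x_{m+2},\dots$, and we let $q_n$ denote the
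density of $x_{m+1}^n=(x_{m+1},\dots,x_n)$ under $Q$. If there is a
singular part, $q_n$ is the density of the absolutely continuous
part. The \emph{exponential prediction systems} of \cite{H} are those
whose prediction at time $n$ depends only on $x_1+\dots+x_n$. We make
no such assumption.

The \emph{Jeffreys system} $R$ draws $\beta$ from the Jeffreys
posterior and then draws independent symbols from $P_\beta$. As its
densities we take
\begin{equation}\label{eq:r}
r_n=W(x^n)/W(x^m).
\end{equation}

\section{Prediction and Kraft's inequality}\label{sec:kraft}

The strings at which something happens for the first time form a
prefix-free set, so their total probability under a prediction system
is at most 1. This is Kraft's inequality. Applied within an event on
which one system has fallen behind another, it shows that the system
cannot be sure of recovering.

\begin{lem}\label{lem:kraft}
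Let $R$ be any prediction system that is absolutely continuous on
strings of each length, with densities $r_n$. For every prediction
system $Q\neq R$ there is a constant $0<c<1$ such that
\[
R\bigl(q_n<c\,r_n\text{ for all sufficiently large }n\bigr)>0.
\]
\end{lem}

This is where extendability matters, since strings of different
lengths must be measured by the same $Q$. The lemma contains
\cite[Thm.~7]{H}.

\section{Improper priors}\label{sec:improper}

\subsection{Asymptotics of the Jeffreys integral}

Laplace's method needs no assumption on the tails of Jeffreys prior
beyond $W(x^m)<\infty$.

\begin{lem}\label{lem:laplace}
Along every regular continuation of $x^m$,
\[
\lim_{n\to\infty}(n/\tau)^{d/2}J(x^n)=1.
\]
\end{lem}

\subsection{Systems without a prior}

We never construct a prior for the competing system. Besides
shortening the proof, this avoids a difficulty: the representation
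in \cite[Thm.~6]{H} requires further hypotheses.

\begin{example}
On the alphabet $\{0,1,\sqrt2\}$, give probability $(k+1)/(n+3)$ to a
symbol that has occurred $k$ times in $x^n$. For each $n$ the sum
determines all three counts, so this is an exponential prediction
system with $d=1$, and it is exchangeable. Its limiting frequencies
are uniformly distributed on a triangle. For a mixture over a
1-dimensional exponential family they would lie on a curve.
\end{example}

\section{Jeffreys prior}\label{sec:jeffreys}

\subsection{Conditional regret}

As in \cite{H}, a system is judged by Gr\"unwald's conditional
regret-2 \cite[Sec.~11.4.2]{Grunwald},
\[
\REG_Q(x^n\mid x^m)=\ln\hat p(x^n)-\ln q_n.
\]
We subtract the leading term and write
\[
\rho_Q(n)=\REG_Q(x^n\mid x^m)-\frac d2\ln\frac n\tau.
\]
A system is \emph{asymptotically minimax} if it minimizes the
supremum of $\limsup_n\rho_Q(n)$ over the regular continuations.

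\subsection{Optimality of Jeffreys prior}

\begin{thm}\label{thm:main}
Assume that $W(x^m)<\infty$, and let $R$ be the Jeffreys system.

(a) Along every regular continuation of $x^m$,
\[
\lim_{n\to\infty}\rho_R(n)=\ln W(x^m).
\]

(b) For every prediction system $Q\neq R$ there is a regular
continuation along which
\[
\liminf_{n\to\infty}\rho_Q(n)>\ln W(x^m).
\]
The set of such continuations has positive $R$-probability.
\end{thm}

\begin{cor}\label{cor:main}
Every prediction system $Q$ satisfies
$\liminf_n\rho_Q(n)\geq\ln W(x^m)$ along some regular continuation,
and $R$ is the only asymptotically minimax system. A system based on
a prior on the family is asymptotically minimax if and only if that
prior is proportional to Jeffreys prior.
\end{cor}

\subsection{Comparison with the original statement}

Part (a) is \cite[Thm.~9]{H}, and the first claim of the corollary is
\cite[Cor.~10]{H}. Three points of wording need comment.

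\emph{The constant.} When $\hat p(x^m)$ is finite, our limit equals
$\ln J(x^m)+\ln\hat p(x^m)$. Only the first term is printed in
\cite{H}. The second depends on neither the predictor nor the
continuation, and it vanishes if $m=0$ or if $P_0$ is chosen to be
the maximum likelihood distribution of $x^m$. In general it must be
included.

\begin{example}
If $P_0$ is standard Gaussian, then $J(x^n)=(\tau/n)^{1/2}$ and
$\hat p(x^n)=\exp(n\bar x_n^2/2)$. For $m=1$ we get
$\rho_R(n)=\ln J(x^1)+x_1^2/2$ for every $n$.
\end{example}

\emph{Interior points.} For steep families the means $\mu_b$,
$b\in\Gamma$, are exactly the interior points of the convex core
\cite{BN}, which are the limits allowed in \cite{H}. Without
steepness it is the parameter that must be interior.

\begin{example}
Let $P_0$ have density $3(1+x)^{-4}$ on $x\geq0$, and let $m=1$. The
mean $1/2$ is interior to the convex core and the variance is finite,
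but $\Gamma=(-\infty,0)$. Along the sequence $1/2,1/2,\dots$ the
proof of Lemma~\ref{lem:laplace} yields a Gaussian integral over a
half-line, so the limit in (a) increases by $\ln2$. This boundary
effect is also used in \cite{BGHHK}.
\end{example}

\emph{Convergence.} We read the condition $x_n\to x$ in \cite{H} as
convergence of the averages. For actual data this reading is forced,
since no binary sequence converges to a point of $(0,1)$. It also
makes (a) stronger. The proofs in \cite{H} concern mixtures, whose
densities are given by a formula that makes sense for arbitrary
vectors $x_i$. In that setting the lower bound holds under the
termwise reading as well.

\begin{prop}\label{prop:termwise}
Suppose that $Q\neq R$ and that
$q_n=\int p_\beta(x_{m+1}^n)\dd\nu(\beta)$ for all strings of
vectors, where $\nu$ is a probability measure. Then the inequality in
Theorem~\ref{thm:main}(b) holds along a sequence with $x_n\to\mu_b$
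for some $b\in\Gamma$.
\end{prop}

\subsection{When the conditional Jeffreys integral is infinite}
\label{sec:infinite}

If $W(x^m)=\infty$, there is no Jeffreys system after $x^m$. Our
proofs still apply with $\Gamma$ replaced by any non-empty open set
$U$ with compact closure in $\Gamma$. Hence every $Q$ has a regular
continuation with
\[
\liminf_{n\to\infty}\rho_Q(n)\geq
\ln\int_U p_\beta(x^m)w(\beta)\dd\beta.
\]
The right-hand side tends to infinity as $U$ increases to $\Gamma$.
So the asymptotic minimax value equals $\ln W(x^m)$ in this case too.

\section{Discussion}

Exchangeability turns out to be a consequence of optimality: the only
asymptotically minimax system is a mixture of i.i.d.\ sources. The
argument also measures the cost of deviating from it. In the proof of
Lemma~\ref{lem:kraft} any $c>Q(E)/R(E)$ can be used. Therefore a
system that is within $\varepsilon$ of the minimax value satisfies
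$Q(E)\geq\mathrm{e}^{-\varepsilon}R(E)$ for every event $E$
determined by finitely many symbols.

As in \cite{H}, the limit is taken along each sequence before the
worst case is chosen. Maximizing first over all strings of length $n$
is a different problem, in which Jeffreys prior may have to be
modified near the boundary \cite{TB}.

\begin{thebibliography}{11}

\bibitem{Grunwald}
P.~Gr\"unwald, \emph{The Minimum Description Length Principle}.
MIT Press, 2007.

\bibitem{TB}
J.~Takeuchi and A.~R. Barron, ``Asymptotically minimax regret by
Bayes mixtures,'' arXiv:2406.17929, 2024.

\bibitem{H}
P.~Harremo\"es, ``Extendable MDL,'' arXiv:1301.6465, 2013.

\bibitem{CB}
B.~S. Clarke and A.~R. Barron, ``Information-theoretic asymptotics of
Bayes methods,'' \emph{IEEE Trans. Inform. Theory}, vol.~36,
pp.~453--471, 1990.

\bibitem{Rissanen}
J.~Rissanen, ``Fisher information and stochastic complexity,''
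\emph{IEEE Trans. Inform. Theory}, vol.~42, pp.~40--47, 1996.

\bibitem{Lauritzen}
S.~L. Lauritzen, \emph{Statistical Models as Extremal Families}.
Aalborg Univ. Press, 1982.

\bibitem{Ville}
J.~Ville, \emph{\'Etude critique de la notion de collectif}.
Paris: Gauthier-Villars, 1939.

\bibitem{Dawid}
A.~P. Dawid, ``Statistical theory: The prequential approach,''
\emph{J. Roy. Statist. Soc. A}, vol.~147, pp.~278--292, 1984.

\bibitem{Barron}
A.~R. Barron, \emph{Logically Smooth Density Estimation}.
PhD thesis, Stanford University, 1985.

\bibitem{BN}
O.~Barndorff-Nielsen, \emph{Information and Exponential Families in
Statistical Theory}. New York: Wiley, 1978.

\bibitem{BGHHK}
P.~Bartlett, P.~Gr\"unwald, P.~Harremo\"es, F.~Hedayati, and
W.~Kot\l{}owski, ``Horizon-independent optimal prediction with
log-loss in exponential families,'' in \emph{Proc. COLT}, 2013.
arXiv:1305.4324.

\end{thebibliography}

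\section{Appendix}

\subsection{Proof of Lemma \ref{lem:kraft}}

Since $Q$ and $R$ are different probability measures, there is an
event $E$, determined by $x^N$ for some $N>m$, with $Q(E)<R(E)$.
Choose $0<c<1$ with $Q(E)<cR(E)$. Let $E_n$ be the set of sequences
in $E$ for which $n$ is the first time, from $N$ on, that
$q_n\geq c\,r_n$. The event $E_n$ is determined by $x^n$, so
integrating this inequality gives $Q(E_n)\geq cR(E_n)$. The events
$E_n$ are disjoint, whence
\[
c\sum_{n\geq N}R(E_n)\leq\sum_{n\geq N}Q(E_n)\leq Q(E)<cR(E).
\]
Thus $E\setminus\bigcup_nE_n$ has positive $R$-probability, and on
this set $q_n<c\,r_n$ for all $n\geq N$.

\subsection{Proof of Lemma \ref{lem:laplace}}

Let $\bar x_n\to\mu_b$ and let $B\subset\Gamma$ be a closed ball with
center $b$. We split
\[
J(x^n)=\int_\Gamma\frac{p_\beta(x^n)}{\hat p(x^n)}\,w(\beta)\dd\beta
\]
into the integrals over $B$ and $\Gamma\setminus B$.

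\emph{Inside the ball.} By the inverse function theorem there are
$\beta_n\to b$ with $\mu_{\beta_n}=\bar x_n$ for large $n$. The
log-likelihood is concave with gradient zero at $\beta_n$, so
$\hat p(x^n)=p_{\beta_n}(x^n)$. For
$\beta=\beta_n+u/\sqrt n\in B$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
p_\beta(x^n)/\hat p(x^n)=\exp(-u\cdot I_\xi u/2)
\end{equation}
with $\xi$ between $\beta_n$ and $\beta$. For fixed $u$ both $\beta$
and $\xi$ tend to $b$. On $B$ the function $w$ is bounded and the
eigenvalues of $I_\xi$ are bounded away from zero. By dominated
convergence, $n^{d/2}$ times the integral over $B$ tends to
\[
w(b)\int_{\mathbb{R}^d}\exp(-u\cdot I_bu/2)\dd u=\tau^{d/2}.
\]

\emph{Outside the ball.} Let $y_n$ be the average of $x_{m+1}^n$, so
that $y_n\to\mu_b$. The concave functions
\[
f_n(\beta)=(\beta-b)\cdot y_n-A(\beta)+A(b)
\]
vanish at $b$. On the sphere $\partial B$ they converge uniformly to
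a continuous function, which is negative because $A$ is strictly
convex. So for some $\varepsilon>0$ and all large $n$ we have
$f_n\leq-\varepsilon$ on $\partial B$, and by concavity on all of
$\Gamma\setminus B$. There
\[
\frac{p_\beta(x^n)}{\hat p(x^n)}\leq\frac{p_\beta(x^n)}{p_b(x^n)}
\leq\frac{p_\beta(x^m)}{p_b(x^m)}\,\mathrm{e}^{-(n-m)\varepsilon}.
\]
The integral over $\Gamma\setminus B$ is therefore at most
$\mathrm{e}^{-(n-m)\varepsilon}W(x^m)/p_b(x^m)$, which is
$o(n^{-d/2})$.

\subsection{Proof of Theorem \ref{thm:main} and Corollary
\ref{cor:main}}

By (\ref{eq:W}) and (\ref{eq:r}),
\[
\rho_R(n)=\ln W(x^m)-\ln\bigl((n/\tau)^{d/2}J(x^n)\bigr),
\]
so (a) is Lemma~\ref{lem:laplace}.

The system $R$ is a mixture of the i.i.d.\ sources $P_\beta$,
$\beta\in\Gamma$. By the strong law of large numbers, $R$-almost
every continuation is regular. By Lemma~\ref{lem:kraft}, with
positive $R$-probability we also have, for all large $n$,
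\[
\rho_Q(n)-\rho_R(n)=\ln(r_n/q_n)>\ln(1/c)>0.
\]
Together with (a) this proves (b).

The first sentence of the corollary follows from (a) and (b). For the
second, note that an i.i.d.\ sequence almost surely determines
$\beta$ through its empirical distributions. Hence a mixture equals
$R$ exactly when its posterior given $x^m$ is the Jeffreys posterior.
Division by $p_\beta(x^m)>0$ shows that this holds exactly when the
priors are proportional.

\subsection{Proof of Proposition \ref{prop:termwise}}

This part is needed only for the termwise reading. Cut the
continuation into blocks of lengths $1,2,3,\dots$, with averages
$z_1,z_2,\dots$. Under $P_b$, $b\in\Gamma$, the fourth moment bound
shows that $|z_k-\mu_b|>\varepsilon$ has probability $O(k^{-2})$, so
$z_k\to\mu_b$ almost surely. The continuations in
Theorem~\ref{thm:main}(b) have positive $R$-probability, so one of
them has $z_k\to\mu_b$ for some $b\in\Gamma$. Replace each of its
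symbols by the average of its block. Now $x_n\to\mu_b$, and $\rho_Q$
is unchanged at the ends of the blocks, because it depends only on
$n$ and the sum.

Let block $k$ run from time $s$ to time $t=s+k$, where $k$ is large,
and put
\[
g(n)=\ln p_{\beta_s}(x^n)-\ln q_n,\qquad s\leq n\leq t,
\]
with $\beta_s$ as in Part B. The first term is affine in $n$, and
$\ln q_n$ is convex in $n$ by H\"older's inequality. Hence
\[
\REG_Q(x^n\mid x^m)\geq g(n)\geq\min\{g(s),g(t)\}.
\]
Here $g(s)$ is the regret at time $s$. By (\ref{eq:taylor}), $g(t)$
differs from the regret at time $t$ by
$O(t|\beta_t-\beta_s|^2)$, which is
\[
O\bigl(t|\bar x_t-\bar x_s|^2\bigr)
=O\bigl(k^2|z_k-\bar x_s|^2/t\bigr)=o(1),
\]
since $t\geq k^2/2$. Also $\ln t-\ln s\to0$. So the lower limit of
$\rho_Q(n)$ equals its lower limit over the ends of the blocks, which
exceeds $\ln W(x^m)$.

\end{document}
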